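# A Logarithmic Dimension Threshold for Estimating Lasso Selection Probabilities Under Worst-Case Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability of a Lasso model chosen by AIC or BIC can be described by the conditional distribution of the selected tuning parameter given the solution path. With normal errors this distribution has only one unknown parameter, the error variance. We show that it can nevertheless be estimated uniformly well for every design only when the number of predictors $p$ is at most logarithmic in the sample size $n$. For normal errors, full-rank designs, and a criterion minimized over the whole path, the worst-case minimax risk in total variation tends to zero if $p\le(\log n)/5$. It stays bounded away from zero if $15\log n\le p\le n/20$, even when the predictors are standardized and the regression coefficients are known. For BIC we construct designs with $O(\log n)$ predictors on which, with probability tending to one, two models each have conditional selection probability near one half, while the plug-in estimate of that probability is asymptotically uniform on $(0,1)$. These designs are highly collinear, and we prove that they must be.

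**Keywords:** Conditional distribution; Extended formulation; Information criterion; Lasso; Minimax lower bound

## 1. Introduction

An analyst who tunes the Lasso (Tibshirani 1996) by an information criterion receives one model and no indication of how nearly another was chosen. Hu, Laber, Barker, and Stefanski (2019) proposed reporting the probability that each model on the solution path is selected, conditional on that path. Conditioning eliminates the regression coefficients. With normal errors, the probabilities are known functions of the path and the error variance.

Hu et al. reported good performance of plug-in estimators in simulations, and extended their normal approximation for the variance estimator to $p=o(\sqrt n)$. Their Lemma C.5 also gives a specially chosen sequence of paths along which the plug-in estimator is inconsistent. This leaves open whether such paths can occur with appreciable probability, and whether another estimator could do better.

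We answer both questions for the Lasso with normal errors. For $p$ between a constant and $n/20$, the minimax risk under the least favorable full-rank design lies between constant multiples of
$$\min\{1,\,2^{p/20}n^{-1/2}\}\qquad\text{and}\qquad 10^p\,n^{-1/2}\log^2 n .$$
The plug-in estimator satisfies the upper bound. It is therefore uniformly consistent, with no condition on collinearity or signal strength, when $p$ is a small multiple of $\log n$. No method can enlarge this range by more than a constant factor.

The closest statistical results are those of Leeb and Pötscher (2006, 2008), who showed that distributions of post-model-selection estimators cannot be estimated uniformly consistently. Their obstruction comes from the unknown coefficients and is present in fixed dimension. Our upper bound shows that the present target has no such obstruction, and our lower bound holds with the coefficients known.

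Our construction is related to the exponentially long regularization paths of Gärtner, Jaggi, and Maria (2012) and Mairal and Yu (2012), and we borrow the use of widely separated scales from the latter. Later work treats perturbed designs (Li and Singer 2018), standardized designs (Dragović and Gajić 2024), and the computational hardness of validation tuning (Sharma 2026). These papers concern path length and computation. We need a different property: the two best model sizes must remain almost exactly tied while the response varies at the full noise level. We obtain it from the tangents to two concentric circles, together with the compact description of regular polygons due to Ben-Tal and Nemirovski (2001), in the form given by Kaibel and Pashkovich (2011).

Section 2 sets up the problem, and Section 3 states the bounds. Section 4 describes the example behind the lower bound, and Section 5 concludes. Proofs are in the Appendix.

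## 2. Lasso-Penalized Linear Regression

Let $Y=\alpha_0\mathbf 1+X\beta_0+\sigma\epsilon$, where $\epsilon\sim N(0,I_n)$. A *design* is a fixed $n\times p$ matrix $X$ with centered columns and rank $p\le n-2$. It is *standardized* if its columns have equal norms. The intercept is unpenalized and is not counted in $p$. The Lasso estimator is
$$\hat\beta(\lambda)=\operatorname*{argmin}_\beta\ \tfrac12\|Y-\bar Y\mathbf 1-X\beta\|^2+\lambda\|\beta\|_1 .$$
Write $df_\lambda$ for its number of nonzero entries, and let $\hat\lambda_{\rm GIC}$ be the smallest minimizer over $\lambda\ge0$ of
$$\mathrm{GIC}_\lambda=\log\{n^{-1}\|Y-\bar Y\mathbf 1-X\hat\beta(\lambda)\|^2\}+w\,df_\lambda,\qquad w=a/n .$$
We assume throughout that $2\le a\le\log n$. The endpoints give AIC and BIC.

Let $\pi_\sigma$ be the conditional distribution of $\hat\lambda_{\rm GIC}$ given the solution path. With $d_{\rm TV}$ denoting total variation distance, define
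$$\mathcal R(X)=\inf_{\hat\pi}\ \sup_{\alpha_0,\beta_0,\sigma}E\,d_{\rm TV}(\hat\pi,\pi_\sigma),\qquad \mathcal R(n,p)=\sup_X\mathcal R(X).$$
The infimum is over all estimators based on $(X,Y)$. The expectation averages over the path, so rare paths contribute little. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3. Limits to Estimating the Conditional Distribution of $\hat\lambda_{\rm GIC}$

### 3.1 Reduction to the Residual Sum of Squares

Write $X=UA$, where $U$ has orthonormal columns and $A$ is invertible. Then $Z=U^\top Y\sim N(\mu,\sigma^2I_p)$, with $\mu=A\beta_0$. The residual sum of squares of the full model is $S\sim\sigma^2\chi^2_\nu$, with $\nu=n-p-1$, and is independent of $Z$. The path $\hat\beta(\cdot)$ and $Z$ determine each other. For $k=0,\dots,p$, put
$$D_\lambda=\|Z-A\hat\beta(\lambda)\|^2,\qquad \lambda_k=\min\{\lambda\ge0:df_\lambda\le k\},\qquad D_{(k)}=D_{\lambda_k}.$$
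For $s>0$, let $K(s)=K(s;Z)$ be the largest minimizer over $k$ of
$$(s+D_{(k)})\,e^{wk}.\tag{1}$$
The following is a version of Lemma 1 of Hu et al. (2019), indexed by model size.

**Lemma 1.** *Every minimizer $k$ of (1) has $df_{\lambda_k}=k$, the function $K$ is nonincreasing, and $\hat\lambda_{\rm GIC}=\lambda_{K(S)}$. Hence $\pi_\sigma$ is the law of $\lambda_{K(\sigma^2S')}$, where $Z$ is held fixed and $S'\sim\chi^2_\nu$.*

The *plug-in estimator* is $\pi_{\hat\sigma}$, with either $\hat\sigma^2=S/n$ or $\hat\sigma^2=S/\nu$.

### 3.2 Minimax Risk

**Proposition 1.** *There are absolute constants $n_0$ and $p_0$ such that the following hold for $n\ge n_0$.*

*(a) For every design and all parameter values, the plug-in estimator has risk at most $C\,10^p n^{-1/2}\log^2n$.*

*(b) If $p_0\le p\le n/20$, there is a standardized design with*
$$\mathcal R(X)\ge c\min\{1,\,2^{p/20}n^{-1/2}\}.$$
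*This bound holds even if $\alpha_0$ and $\beta_0$ are known.*

*Consequently, as $n\to\infty$, $\mathcal R(n,p)\to0$ if $p\le(\log n)/5$, and $\liminf\mathcal R(n,p)>0$ if $15\log n\le p\le n/20$.*

For BIC the failure can be made to occur on nearly every path.

**Proposition 2.** *Let $a=\log n$ and $15\log n\le p=o(n)$. There are standardized designs $X$, coefficients $\beta_0$, and integers $q$, all depending on $n$, with the following properties as $n\to\infty$.*

*(a) If $\sigma=1$, then $\pi_1(\{\lambda_q\})$ and $\pi_1(\{\lambda_{q+1}\})$ both converge in probability to $1/2$.*

*(b) If $\sigma=1$ and $\hat\sigma^2=S/\nu$, then $\pi_{\hat\sigma}(\{\lambda_{q+1}\})$ converges in distribution to the uniform law on $(0,1)$. The same holds for $\hat\sigma^2=S/n$ when $p=o(\sqrt n)$.*

*(c) $\liminf\mathcal R(X)\ge1/8$.*

**Remark 1.** These statements are compatible with the exact formula and projection intervals of Hu et al. (2019). The formula involves the true variance, and an interval can have correct coverage without shrinking.

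### 3.3 Well-Conditioned Designs

**Proposition 3.** *Let $\kappa$ be the condition number of $X^\top X$. For $n\ge n_0$ and all parameter values, the plug-in estimator has risk at most*
$$Cn^{-1/2}\min\big\{p^{3/2}+p\|X\beta_0\|/\sigma,\ \ p^2(\kappa\log n)^{1/2}\big\}.$$

Thus any example with $p=O(\log n)$ and nonvanishing minimax risk must have $\kappa$ of order at least $n/\log^5n$. When $\kappa$ is bounded, consistent estimation is possible with $p$ growing as a power of $n$.

## 4. A Least Favorable Example

By (1), the choice between sizes $q$ and $q+1$ depends mainly on whether $D_{(q)}-D_{(q+1)}$ exceeds $wS$. The relative variability of $S$ is of order $n^{-1/2}$. We therefore seek a design for which this difference is constant in $Z$ to at least that precision.

### 4.1 Tangents to Two Circles

The tangent from a point $\bar z\in\mathbb R^2$ to the circle of radius $r$ about the origin has squared length $\|\bar z\|^2-r^2$. For two concentric circles, the difference of these squared lengths does not depend on $\bar z$. We build a penalty whose fitted values pass close to both points of tangency, using a third coordinate to make the second fit sparser than the first.

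Let $V_m$ be the set of unit vectors in the plane whose angles are odd multiples of $\pi/2^m$. Put
$$\delta=2\pi2^{-m},\qquad r_1=7,\qquad r_2=5,\qquad \ell_1=(-120,100),\qquad \ell_2=(-397,304).$$
Consider the following *atoms*, where $\omega\in V_m$ and $(y,y')\in V_{6m}$.

| Atom | Location in $\mathbb R^2\times\mathbb R$ | Cost |
|---|---|---|
| Point of type 1 | $(7\omega,\ \pm\delta^{-1})$ | $7\,\ell_1\cdot\omega$ |
| Point of type 2 | $(5\omega,\ y)$ | $5\,\ell_2\cdot\omega+1400+\delta^4y'$ |
| Ray of type $i=1,2$ | $(\omega,\ \pm\delta^{-2})$ | $\frac12(\ell_i\cdot\omega+\lVert\ell_i\rVert)+\delta$ |

A *combination* gives nonnegative weights to the atoms, with the weights of the points summing to one. Its location $\theta$ and its cost are the corresponding weighted sums. For $z\in\mathbb R^3$ and $t>0$, consider the problem
$$\text{minimize}\quad\tfrac12\|z-\theta\|^2+t\cdot\text{cost}\quad\text{over all combinations.}\tag{2}$$
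The optimal location is unique by strict convexity. A bar over a vector in $\mathbb R^3$ denotes its first two coordinates.

**Lemma 2.** *There are an integer $m_0$ and a closed ball $\Omega$ centered at $z^*=(7,1,1/2)$ such that the following hold for $m\ge m_0$, $z\in\Omega$, and $i\in\{1,2\}$.*

*(a) For some rational $t\in(0,2)$, the optimal location satisfies $\|z-\theta\|^2\le\|\bar z\|^2-r_i^2+C\delta$. This location is $(7\omega,z_3)$ for some $\omega\in V_m$ if $i=1$, and is that of a point of type 2 if $i=2$.*

*(b) If $0<t\le2$ and an optimal combination uses at most $3-i$ atoms, then $\|z-\theta\|^2\ge\|\bar z\|^2-r_i^2-C\delta$.*

### 4.2 Realization by a Standardized Design

Problem (2) has exponentially many atoms. The next lemma reproduces it with $O(m)$ predictors, allows noise in every coordinate of $Z$, and controls all competing model sizes.

**Lemma 3.** *Let $m\ge m_0$, $p\ge20m+12$, and $\tau>0$. There are integers $q$ and $d\le20m+7$ with $q+3+d=p$, a sequence of invertible $p\times p$ matrices $A_T$, each with equal column norms, and vectors $\mu_T$ with the following property. Take $A=A_T$ and write*
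$$Z=\mu_T+(\xi,\eta,\zeta)\in\mathbb R^q\times\mathbb R^3\times\mathbb R^d,\qquad z=z^*+\eta/\tau .$$
*For almost every $(\xi,\eta,\zeta)$ with $z\in\Omega$, as $T\to\infty$:*

*(a) $D_{(k)}\to\infty$ for $k<q$;*

*(b) $\liminf D_{(q+2+j)}\ge\sum_{l>j}\zeta_l^2$ for $0\le j\le d+1$;*

*(c) $\limsup\big|D_{(q+2-i)}-\|\zeta\|^2-\tau^2(\|\bar z\|^2-r_i^2)\big|\le C\tau^2\delta$ for $i=1,2$.*

By (c), $D_{(q)}-D_{(q+1)}=\tau^2\{24+O(2^{-m})\}$ for large $T$. Both terms are random, but the noise cancels in their difference up to an exponentially small error. We will choose $\tau$ so that this difference balances the penalty for one additional variable.

## 5. Conclusion

For the Lasso with normal errors, $\log n$ is the largest order of dimension at which the conditional distribution of the AIC or BIC tuning parameter can be estimated uniformly over full-rank designs. The plug-in estimator attains this order. A guarantee in higher dimension requires a further assumption, such as the bounds on collinearity or signal strength in Proposition 3.

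The lower bound is a worst-case statement. Its design depends on $n$ and on the criterion, and comes from a limiting argument that gives no explicit upper bound on the condition number. The constants are not intended for practical sample sizes. We have not determined the sharp constant multiplying $\log n$, or the sharp dimension threshold under a bounded condition number.

## Appendix: Proofs and Technical Details

### A.1 Upper Bounds

*Proof of Lemma 1.* The path is continuous and eventually zero, so $\{\lambda:df_\lambda\le k\}$ is closed and nonempty. Also, $D_\lambda$ is nondecreasing and $n\exp(\mathrm{GIC}_\lambda)=(S+D_\lambda)e^{w\,df_\lambda}$. The smallest minimizer is therefore one of the $\lambda_k$. If $df_{\lambda_k}=k'<k$, then $k'$ gives a smaller value in (1) than $k$ does. Finally, (1) is a line in $s$ with slope $e^{wk}$, and the slope of a lower envelope of lines is nonincreasing. $\square$

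For the upper bounds we may take $\sigma=1$ by scale equivariance. We may also take $p\le\sqrt n$, since the bounds are otherwise trivial. Then $wp\le1$, and comparison with $k=p$ shows that every minimizer of (1) satisfies
$$D_{(k)}\le s(e^{wp}-1)\le8ap\qquad\text{when }s\le4n.\tag{A.1}$$

**Lemma A.1.** *Suppose that $\Gamma\ge1$ and $P\{K(s)\ne K(s')\}\le\Gamma(s'/s-1+n^{-1})$ whenever $n/4\le s<s'\le4n$. Then the plug-in estimator has risk at most $C\Gamma n^{-1/2}$.*

*Proof.* Let $S'\sim\chi^2_\nu$ be independent of the data. By coupling, the risk is at most $P\{K(S')\ne K(\hat\sigma^2S')\}$. The two arguments are independent of $Z$, and both lie in $[n/4,4n]$ except with probability $Ce^{-cn}$. When they do, the ratio of the larger to the smaller is at most $1+C|\hat\sigma^2-1|$. It remains to note that $E|\hat\sigma^2-1|\le Cn^{-1/2}$. $\square$

We use the following inequality of Carbery and Wright (2001). If $f$ is a nonzero polynomial of degree at most two in a Gaussian vector of any dimension, then $P(|f|\le t)\le C(t/\|f\|_{L^2})^{1/2}$ for all $t>0$.

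**Lemma A.2.** *Let $x\sim N(\mu',I_k)$, where $1\le k\le N$ and $\|\mu'\|^2\le N$. Let $F$ be a quadratic polynomial with $F(0)\le0$ whose quadratic part has an eigenvalue at least one. Then, for $b,\Delta>0$,*
$$P\{b\le F(x)\le b(1+\Delta)\}\le C(bN)^{1/2}\Delta\log(2+1/\Delta).$$

*Proof.* After a rotation, $F(x)=\gamma(x_1-x_1^0)^2+F_0(x_2,\dots,x_k)$, with $\gamma\ge1$ and $F_0(0)\le0$. Given $F_0$, the event confines $x_1$ to a set of length at most
$$Cb\Delta\,(b\Delta+|F_0-b|)^{-1/2}.$$

The squares of the orthonormal Hermite polynomials of degree at most two, evaluated at a point $y$, sum to $1+\|y\|^2+\frac12\|yy^\top-I\|_F^2$. Expand $F_0-b$ in these polynomials about the mean, and evaluate at the origin. The Cauchy–Schwarz inequality gives
$$b\le|F_0(0)-b|\le CN\|F_0-b\|_{L^2}.$$
Hence $P(|F_0-b|\le t)\le C(tN/b)^{1/2}$. Splitting the range of $|F_0-b|$ dyadically between $b\Delta$ and $b$ yields
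$$E(b\Delta+|F_0-b|)^{-1/2}\le C(N/b)^{1/2}\log(2+1/\Delta).$$
Multiplying by $Cb\Delta$ completes the proof. $\square$

*Proof of Proposition 1(a).* We first express $D_{(k)}$ through the usual formula for a knot of the path (see Zou, Hastie, and Tibshirani 2007). For $k<p$, almost surely $\lambda_k>0$. Let $J$ be the support at $\lambda_k$, and let $P_J^\perp$ project onto the orthogonal complement of the span of $A_J$. The Lasso residual is $P_J^\perp Z+\lambda_kv$, where $v=A_J(A_J^\top A_J)^{-1}\operatorname{sign}(\hat\beta_J)$.

This formula cannot remain valid for slightly smaller $\lambda$. So, for some $j\notin J$ and some choice of sign,
$$\lambda_k=\frac{\pm A_j^\top P_J^\perp Z}{1\mp A_j^\top v},$$
with a nonzero denominator. Thus $D_{(k)}$ is the value at $Z$ of one of at most $2p3^p$ fixed quadratic forms
$$Q(Z)=\|P_J^\perp Z\|^2+(\text{a linear function of }P_J^\perp Z)^2 .$$
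This count includes $Q=0$ for the full model.

Let $n/4\le s<s'\le4n$ and $\Delta=s'/s-1$. If $K(s)\ne K(s')$, then (1) has two minimizers $k<k'$ at some point of $[s,s']$. Their forms $Q,Q'$ have supports $J,J'$ of sizes $k,k'$. Put $b=s(e^{w(k'-k)}-1)\le8ap$. The tie and (A.1) give
$$F:=Q(Z)-e^{w(k'-k)}Q'(Z)\in[b,b(1+\Delta)],\qquad\|P_J^\perp Z\|^2\le8ap.\tag{A.2}$$

Fix such a pair of forms. If $\|P_J^\perp\mu\|>(8ap)^{1/2}+(2\log n)^{1/2}$, then (A.2) has probability at most $1/n$. Otherwise, condition on $Z-P_J^\perp Z$ and regard $F$ as a polynomial in $x=P_J^\perp Z$. It is nonpositive at $x=0$. Since $k'>k$, the span of $A_{J'}$ contains a unit vector orthogonal to the span of $A_J$, and the quadratic part of $F$ is at least one at that vector.

Lemma A.2 therefore applies with $N=Cp\log n$. In either case, (A.2) has probability at most $Cp(\Delta+n^{-1})\log^2n$. Sum over the at most $4p^29^p$ pairs, use $p^39^p\le C10^p$, and apply Lemma A.1. $\square$

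*Proof of Proposition 3.* Take $s,s',\Delta$ as above and put $\rho=(s/s')^{1/2}$. Scale equivariance gives $K(s';Z)=K(s;\rho Z)$. Since $K$ is integer-valued and nonincreasing, Pinsker's inequality yields
$$\begin{aligned}P\{K(s)\ne K(s')\}&\le EK(s;Z)-EK(s;\rho Z)\\&\le p\,d_{\rm TV}\{N(\mu,I),N(\rho\mu,\rho^2I)\}\le Cp(\sqrt p+\|\mu\|)\Delta .\end{aligned}\tag{A.3}$$
Lemma A.1 gives the first bound.

For the second, rescale $X$ so that the smallest eigenvalue of $X^\top X$ is one. Then $D_\lambda\le8ap$ implies $\|\hat\beta(\lambda)-\hat\beta(0)\|\le(8ap)^{1/2}$. Suppose two least-squares vectors differ only in coordinates where they have the same sign and both exceed $(8ap)^{1/2}$ in magnitude. Translation by their difference preserves the signs and residual of every Lasso solution with $D_\lambda\le8ap$, and hence preserves its optimality conditions. By (A.1), the two vectors give the same $K(s)$ for all $s\le4n$.

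Now truncate each entry of $\beta_0$ at magnitude $(8ap)^{1/2}+2(\log n)^{1/2}$, keeping the same errors. The preceding observation applies except with probability $2p/n^2$. After truncation, $\|\mu\|^2\le C\kappa p^2\log n$. Apply (A.3) and Lemma A.1. $\square$

### A.2 The Problem With Two Circles

*Proof of Lemma 2.* Put $v=(z-\theta)/t$. Define the *gain* of an atom as the inner product of $v$ with its location, minus its cost. By convexity, a combination solves (2) if and only if every ray has nonpositive gain, every ray used has zero gain, and every point used has maximal gain among points. The gains are
$$\begin{array}{ll}\text{point of type 1:}&7\,\omega\cdot(\bar v-\ell_1)\pm v_3\delta^{-1},\\ \text{point of type 2:}&5\,\omega\cdot(\bar v-\ell_2)-1400+v_3y-\delta^4y',\\ \text{ray of type }j:&\omega\cdot(\bar v-\ell_j/2)-\|\ell_j\|/2-\delta\pm v_3\delta^{-2}.\end{array}$$
For $x\in\mathbb R^2$, set $G_1(x)=7\|x-\ell_1\|$ and $G_2(x)=5\|x-\ell_2\|-1400$.

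For $z$ near $z^*$, let $\omega_i$ be the unit vector with $\omega_i\cdot\bar z=r_i$ that varies continuously from $\omega_1=(1,0)$ or $\omega_2=(4,-3)/5$ at $z^*$. Define
$$u_i=\bar z-r_i\omega_i,\qquad t_i=\|u_i\|^2/(\ell_i\cdot u_i),\qquad x_i=u_i/t_i .$$
Then $u_i\perp\omega_i$ and $x_i-\ell_i=\rho_i\omega_i$, where $\rho_i=-\ell_i\cdot\omega_i$. At $z^*$, with $j=3-i$, the values are as follows.

| $i$ | $t_i$ | $x_i$ | $\rho_i$ | $x_i\cdot(x_i-\ell_j)$ | $G_i(x_i)$ | $G_j(x_i)$ |
|---|---|---|---|---|---|---|
| 1 | $1/100$ | $(0,100)$ | $120$ | $-20400$ | $840$ | $5\sqrt{199225}-1400<835$ |
| 2 | $1$ | $(3,4)$ | $500$ | $-15$ | $1100$ | $7\sqrt{24345}<1099$ |

Choose $\Omega$, of radius at most $0.01$, so that throughout it
$$0<t_i<3/2,\qquad\rho_i>0,\qquad x_i\cdot(x_i-\ell_j)<0,\qquad G_i(x_i)>G_j(x_i).\tag{A.4}$$
By compactness these inequalities hold with uniform margins. All estimates below are uniform on $\Omega$, and $m_0$ is taken sufficiently large.

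(a) Near $\omega_i$, the quantity $\omega\cdot\bar z$ is strictly monotone in the angle of $\omega$. We can thus choose $\omega\in V_m$ within angle $\delta$ of $\omega_i$ with $\omega\cdot\bar z\le r_i$. Put $u=\bar z-r_i\omega$, and choose $t^\circ=t_i+O(\delta)$ so that $x^\circ=u/t^\circ$ has the form $\ell_i+\rho\omega$. Then $x^\circ=x_i+O(\delta)$, $\rho=\rho_i+O(\delta)$, and
$$x^\circ\cdot(x^\circ-\ell_i)=\rho(\omega\cdot\bar z-r_i)/t^\circ\le0 .$$
Together with (A.4), this gives $\|x^\circ-\ell_j/2\|\le\|\ell_j\|/2$ for both $j=1,2$.

Suppose that $|t-t^\circ|<c\delta$, $\bar v=u/t$, and $|v_3|\le\delta^4$. For small $c$, we have $\|\bar v-x^\circ\|\le\delta/2$, and $\bar v-\ell_i$ makes an angle less than $\delta/2$ with $\omega$. All rays then have negative gain. By (A.4), the points of maximal gain have type $i$ and direction $\omega$.

If $i=1$, take any such rational $t$, and mix the two points $(7\omega,\pm\delta^{-1})$ so that $\theta_3=z_3$. Then $v_3=0$, and the combination is optimal.

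If $i=2$, consider
$$t(y)=\frac{(z_3-y)\sqrt{1-y^2}}{\delta^4y},\qquad 1/4\le y\le z_3 .$$
This function runs from above $2$ to $0$ and has Lipschitz constant at most $C\delta^{-4}$. The first coordinates of the lower half of $V_{6m}$ have mesh at most $\delta^6$. Some $(y,y')\in V_{6m}$ with $y'<0$ therefore has $|t(y)-t^\circ|\le C\delta^2<c\delta$.

For $\theta=(5\omega,y)$ and $t=t(y)$, we have $(v_3,-\delta^4)=\delta^4(y,y')/|y'|$. Hence $|v_3|<\delta^4$, and this point uniquely maximizes the gain. All the optimality inequalities are strict, so they persist at a nearby rational $t$.

In both cases, $\|z-\theta\|^2=\|u\|^2+O(\delta^8)=\|\bar z\|^2-r_i^2+O(\delta)$.

(b) The conditions on the rays imply, for $j=1,2$,
$$\cos(\delta/2)\|\bar v-\ell_j/2\|+|v_3|\delta^{-2}\le\|\ell_j\|/2+\delta .$$
It follows that
$$\|\bar v\|\le C,\qquad|v_3|\le C\delta^2,\qquad\bar v\cdot(\bar v-\ell_j)\le C\delta.\tag{A.5}$$
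In particular, $|\theta_3|\le1$. If one atom is used, it must therefore be a point of type 2. If two are used, a ray can have weight at most $2\delta$, and the same holds for a point of type 1 paired with a point of type 2.

Consequently, for some $j$ with $r_j\le r_i$, we have $\bar\theta=r_j\tilde\omega+O(\delta)$, where $\tilde\omega$ is a convex combination of maximizers of $\omega\cdot(\bar v-\ell_j)$ over $V_m$. Since $\|\bar z\|\ge7.06$, we get $t\|\bar v\|=\|\bar z-\bar\theta\|\ge c$, and so $t\ge c$. Moreover,
$$t(\bar v-\ell_j)\cdot\omega_j=r_j-\bar\theta\cdot\omega_j+t\rho_j\ge t\rho_j-C\delta ,$$
so $\|\bar v-\ell_j\|\ge c$. Thus $\bar\theta=r_j(\bar v-\ell_j)/\|\bar v-\ell_j\|+O(\delta)$, and (A.5) gives $\bar v\cdot\bar\theta\le C\delta$. Finally,
$$\|z-\theta\|^2\ge\|\bar z\|^2-\|\bar\theta\|^2-2t\,\bar v\cdot\bar\theta\ge\|\bar z\|^2-r_i^2-C\delta.\qquad\square$$

### A.3 Construction of the Design

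**Lemma A.3.** *For $f\ge20m+10$, there are a polyhedron $\mathcal Q=\{x\in\mathbb R^f:x\ge0,\ Bx=b\}$, a $3\times f$ matrix $\Pi$, and a vector $g$ with the following properties.*

*(i) $B$ has full row rank and $\dim\ker B\le20m+10$.*

*(ii) The pairs $(\Pi x,g^\top x)$, $x\in\mathcal Q$, are exactly the locations and costs of combinations.*

*(iii) If $x\in\mathcal Q$ is supported in $J$ and $\dim\ker B_J\le j$, then its pair comes from a combination of at most $j+1$ atoms.*

*(iv) $\Pi\mathcal Q=\mathbb R^3$, and $g^\top x$ has bounded sublevel sets on $\mathcal Q$.*

*Proof.* We recall the reflection construction of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). Start with a one-point polytope $P_0$, mapped to the unit vector at angle $\pi/2^m$. At step $k\le m$, the image of $P_{k-1}$ lies strictly on one side of the line through the origin at angle $2^k\pi/2^m$. Its distance to that line is a positive affine function $d_k$ on $P_{k-1}$. Define
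$$P_k=\{(x,s):x\in P_{k-1},\ 0\le s\le2d_k(x)\},$$
and map $(x,s)$ to the image of $x$ moved a distance $s$ perpendicularly toward and across the line. The vertices of $P_k$ are $(x,0)$ and $(x,2d_k(x))$, for vertices $x$ of $P_{k-1}$. Hence $P_m$ is described by $2m$ inequalities, and its vertex set maps onto $V_m$.

Represent the points of type 2 by $P_m\times P_{6m}$, and each of the other three families by $P_m\times[-1,1]$. Location and cost are affine on each polytope, and the vertices give the atoms. In slack coordinates each polytope has the form $\{x\ge0:B'x=b'\}$. Replace it by the cone $\{(x,s)\ge0:B'x=sb'\}$, on which location and cost extend linearly. The product of the four cones has $3(2m+3)+14m+1=20m+10$ coordinates, and its extreme rays correspond to the atoms.

Require the coordinates $s$ of the two point families to sum to one. Pad to dimension $f$ with coordinates constrained to equal one, which contribute nothing to location or cost, and delete redundant equations. This gives (i) and (ii).

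In (iii), the unpadded part of $x$ lies in a face of the product cone of dimension at most $j+1$, so Carathéodory's theorem applies. For (iv), the locations of the ray atoms positively span $\mathbb R^3$, and each ray atom costs at least $\delta$. $\square$

*Proof of Lemma 3.* Apply Lemma A.3 with $f=p-2$.

**Step 1: An equality-constrained Lasso.** Hoffman's (1952) theorem states that the distance from a point to the solution set of a feasible linear system is at most a constant times the constraint violation, where the constant depends only on the coefficient matrix. Write $x^-$ for the negative part of $x$. By (iv), there is $\phi>0$ such that each $x$ with $Bx=b$ admits $x'\in\mathcal Q$ with
$$\Pi x'=\Pi x,\qquad\phi\,|g^\top(x'-x)|\le\|x^-\|_1 .$$

For $\beta=(x,\beta_+,\beta_-)\in\mathbb R^p$, let $H\beta=h$ denote the system
$$\mathbf 1^\top x+\beta_+-\beta_-=0,\qquad\beta_--\phi\,g^\top x/2=L,\qquad Bx=b .$$
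The matrix $H$ has full row rank, say $q$, and its first row has entries $\pm1$. Every solution satisfies
$$\|\beta\|_1\ge2\|x^-\|_1+\phi\,g^\top x+2L\ge\|x^-\|_1+\phi\,g^\top x'+2L,\tag{A.6}$$
with equality in the first inequality if $\beta_\pm\ge0$.

A point of $\mathcal Q$ that solves (2) costs no more than the cheapest point with location $z$. That cheapest cost is a finite convex function of $z$, and so is bounded on $\Omega$. By (iv), the solutions are bounded uniformly over $z\in\Omega$ and $t>0$. Choose $L$ so large that all of them give $\beta_\pm>0$.

Write $\Pi\beta=\Pi x$. By (A.6), for $z\in\Omega$ the solutions of
$$\text{minimize}\quad\tfrac12\|z-\Pi\beta\|^2+(t/\phi)\|\beta\|_1\quad\text{subject to }H\beta=h\tag{A.7}$$
are exactly the feasible $\beta$ for which $x\in\mathcal Q$ solves (2).

**Step 2: The matrices.** By (iv), the rows of $H$ and $\Pi$ are linearly independent. Append $d=\dim\ker B-3$ rows $W_1,\dots,W_d$ to obtain an invertible matrix $M$. For large integers $T$, let $\Lambda$ be diagonal with entries
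$$T^{d+4},\ \underbrace{T^2,\dots,T^2}_{q-1},\ \tau,\tau,\tau,\ T^{-1},\dots,T^{-d}.$$
Form $M_T$ by multiplying each entry $M_{1j}$ by $(1-\Lambda_1^{-2}\sum_{l\ge2}\Lambda_l^2M_{lj}^2)^{1/2}$. Then $M_T-M=O(T^{-2d-4})$. The matrix $A_T=\Lambda M_T$ is invertible for large $T$, and all its columns have norm $\Lambda_1$.

Choose $h'\in\mathbb R^q$ outside every proper subspace spanned by columns of $H$, and set
$$\mu_T=\Lambda\,(h+h'/T,\ z^*,\ 0).$$

Fix $(\xi,\eta,\zeta)$ with $z\in\Omega$ and all $\zeta_l\ne0$. Further null sets of $z$, independent of $T$, will be excluded below. In the rest of this proof, order symbols refer to $T\to\infty$ with everything else fixed.

Consider any sequence of tuning parameters $\lambda$, with Lasso solutions $\hat\beta$ and residuals $u=Z-A_T\hat\beta=(u^H,u^\Pi,u^W)$. By passing to subsequences, we may assume that the support $J$ and the signs of $\hat\beta$ are constant. Since $\|\hat\beta\|_1\le\|A_T^{-1}Z\|_1=O(T^d)$,
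$$\begin{gathered}H\hat\beta=h+h'/T+O\{T^{-2}(1+\|u^H\|)\},\\ \Pi\hat\beta=z-u^\Pi/\tau,\qquad W_l\hat\beta=T^l(\zeta_l-u_l^W).\end{gathered}\tag{A.8}$$

For $\lambda>0$, put $\gamma=\Lambda u/\lambda$. The Lasso optimality condition says that $M_T^\top\gamma$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta$, so $\gamma=O(1)$. We may also compare the objective at $\hat\beta$ with its value at the bounded vector that fits the first $q+3$ coordinates of $Z$ exactly and is annihilated by every $W_l$. These two observations give
$$u_l=O(\lambda/\Lambda_l),\qquad\|\hat\beta\|_1=O(1+1/\lambda).\tag{A.9}$$
The first bound also holds at $\lambda=0$.

**Step 3: Smaller models.** Suppose that $D_\lambda=\|u\|^2$ is bounded. If $H_J$ had rank less than $q$, there would be a vector $\psi$ with $\psi^\top H_J=0$ and $\psi^\top h'\ne0$. Then (A.8) would give $0=\psi^\top h+\psi^\top h'/T+O(T^{-2})$, which is impossible. Thus $H_J$ has rank $q$, and $|J|\ge q$. This proves (a).

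**Step 4: Larger models.** Suppose that $D_\lambda$ is bounded and $|J|\le q+2+j$, where $0\le j\le d$. We claim that
$$\liminf\lambda T^j>0.\tag{A.10}$$
Otherwise, by (A.9), the first $q+3+j$ residuals tend to zero along a subsequence. The first $q+3+j$ rows of $M_J$ satisfy a nontrivial linear relation, which we fix in advance for each $(J,j)$. Apply this relation to (A.8).

If the relation involves some $W_l$, the last such row contributes a term of exact order $T^l$, which the other terms cannot cancel. If it involves none, Step 3 shows that it involves a row of $\Pi$, and its limit is a nontrivial affine equation for $z$. Excluding these finitely many hyperplanes proves (A.10).

Now (A.9) gives $\hat\beta=O(T^j)$. By (A.8), $u_l^W\to\zeta_l$ for $l>j$. This proves (b), the case $j=d+1$ being trivial.

**Step 5: Limits at fixed tuning parameters.** Suppose that $\phi\lambda/\tau^2\to t\in(0,\infty)$. By (A.8) and (A.9), $\hat\beta$ is bounded, $u^H\to0$, and $u^W\to\zeta$. Along a subsequence, $\hat\beta\to\beta$ with $H\beta=h$, and
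$$\gamma\to(\gamma^H,\ \phi v,\ 0),\qquad v=(z-\Pi\beta)/t .$$
Subgradient inequalities pass to the limit, so $\beta$ solves (A.7). Therefore $\theta=\Pi\beta$ is the optimal location in (2), and
$$D_\lambda\to\|\zeta\|^2+\tau^2\|z-\theta\|^2.\tag{A.11}$$

**Step 6: The upper estimate in (c).** Take $t$ from Lemma 2(a) and $\lambda=\tau^2t/\phi$. By (A.11), it suffices to show that $|J|\le q+2-i$ along every subsequence as above.

Let $\mathcal L$ be the space of vectors in $\ker H$ supported in $J$. By Step 3 it has dimension $|J|-q$. For $\psi\in\mathcal L$, optimality gives
$$\operatorname{sign}(\hat\beta)^\top\psi=\gamma^\Pi\cdot\Pi\psi+\lambda^{-1}\sum_{l=1}^dT^{-l}u_l^W\,W_l\psi+O(T^{-2d-4}).\tag{A.12}$$
The left side is constant in $T$. If $\psi\ne0$ and $\Pi\psi=0$, there is a first $l$ with $W_l\psi\ne0$, and the right side has exact order $T^{-l}$. This is impossible, so $\Pi$ is injective on $\mathcal L$.

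The limit of (A.12) now places $v$ in an affine subspace of $\mathbb R^3$ of codimension $|J|-q$. This subspace depends only on $J$ and the signs, so it belongs to a fixed finite list.

If $i=2$, then $v=(z-\theta)/t$, with $(\theta,t)$ in a fixed countable set. For almost every $z$, none of these vectors lies in a proper subspace on the list. Hence $|J|=q$.

If $i=1$, then $\bar v=(\bar z-7\omega)/t$, with $(\omega,t)$ in a fixed countable set. For almost every $z$, none of these vectors lies in the planar projection of a line or point on the list. Hence $|J|\le q+1$.

**Step 7: The lower estimate in (c).** Take $\lambda=\lambda_{q+2-i}$. By Step 6, $D_\lambda$ is bounded and eventually $\phi\lambda/\tau^2\le2$. By (A.10) with $j=0$, $\lambda$ is bounded away from zero. Step 5 therefore gives a subsequential limit $(x,\beta_+,\beta_-)$ in which $x$ solves (2) for some $t\in(0,2]$.

Since $\beta_\pm>0$, the set $J$ contains the last two coordinates. Let $J'$ be the rest of $J$. Then $x$ is supported in $J'$, and
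$$\dim\ker B_{J'}=\dim\ker H_J=|J|-q\le2-i .$$
By Lemma A.3(iii), some optimal combination uses at most $3-i$ atoms. Lemma 2(b) and (A.11) complete the proof. $\square$

### A.4 Lower Bounds

For $p_0\le p\le n/20$ and $n\ge n_0$, set
$$m=\min\{\lfloor(p-12)/20\rfloor,\ \lceil\log_2n\rceil\}.$$

**Lemma A.4.** *There are a standardized design, a vector $\beta_0$, an integer $q$, and a set $\mathcal G$ of values of $Z$ with the following properties. Under $\sigma=1$, $P(\mathcal G)\ge c$, and $P(\mathcal G)\to1$ if $a\to\infty$. For $Z\in\mathcal G$, there is $S^*=S^*(Z)$ such that*
$$|S^*-\nu|\le C(n2^{-m}+\log^2n),\qquad K(s)=q+\mathbf 1\{s\le S^*\}\quad\text{for }0.9n\le s\le2n .$$

*Proof.* Apply Lemma 3 with $\tau^2=\nu(e^w-1)/24$, so that $a/30\le\tau^2\le a/20$. Consider the event that
$$z\in\Omega\qquad\text{and}\qquad\sum_{l\le j}\zeta_l^2\le0.8\,aj\quad\text{for all }j\le d .$$
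The running means of the $\zeta_l^2$ form a nonnegative reverse martingale with mean one. By Doob's maximal inequality and independence, the event has probability at least $(1-1.25/a)P(z^*+\eta/\tau\in\Omega)$. This is at least $c$, and tends to one if $a\to\infty$.

At almost every point of this event, the following holds for all large $T$, uniformly in $s\in[0.9n,2n]$. By Lemma 3(a), no $k<q$ minimizes (1). Since $\|\bar z\|^2-49\le1.2$ on $\Omega$, parts (b) and (c) give
$$D_{(q+1)}-D_{(q+2+j)}\le0.8\,aj+2\tau^2<0.9\,a(j+1)\le sw(j+1).$$
Hence no $k\ge q+2$ minimizes (1). Of the two remaining sizes, $q+1$ is selected exactly when
$$s\le S^*:=\frac{D_{(q)}-D_{(q+1)}}{e^w-1}-D_{(q+1)} .$$
By part (c), the first term is $\nu+O(n\delta)$, and $D_{(q+1)}=O(am)=O(\log^2n)$.

By Fatou's lemma, we may fix one $T$ for which these conclusions fail on a subset of the event of probability at most $1/n$. Let $\mathcal G$ be the remainder. Take $X=UA_T$, where $U$ has centered orthonormal columns, and $\beta_0=A_T^{-1}\mu_T$. $\square$

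We now use Le Cam's two-point method (see Tsybakov 2009, chap. 2). Fix this $X$ and $\beta_0$, and let $\alpha_0=0$. For two noise levels $\sigma_\pm$, with data densities $f_\pm$, the triangle inequality gives, for every estimator,
$$E_+d_{\rm TV}(\hat\pi,\pi_{\sigma_+})+E_-d_{\rm TV}(\hat\pi,\pi_{\sigma_-})\ge\int d_{\rm TV}(\pi_{\sigma_+},\pi_{\sigma_-})\min(f_+,f_-).\tag{A.13}$$
The data consist of $Z$ and an independent component $Y^\perp\sim N(0,\sigma^2I_{n-p})$. Thus $\min(f_+,f_-)$ is at least the product of the corresponding minima for $Z$ and $Y^\perp$. We call the integral of such a minimum the *overlap*.

*Proof of Proposition 1(b).* On $\mathcal G$ we have $|S^*/\nu-1|\le\Delta$, where $\Delta=C(2^{-m}+n^{-1/2})$ with $C\ge1$. Our choice of $m$ gives $p\Delta^2\le C$, and $\Delta\le1/200$ when $p_0$ and $n_0$ are large.

By Chebyshev's inequality, $\mathcal G$ retains probability at least $c$ after we also require $|\|Z-\mu\|^2-p|\le C\sqrt p$. By the pigeonhole principle, this smaller set has a subset $\mathcal G'$ on which $|S^*/\nu-s_0|\le n^{-1/2}$, for a fixed $s_0\in[1-\Delta,1+\Delta]$, and for which
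$$P_{\sigma=1}(\mathcal G')\ge\frac{c}{\Delta\sqrt n}\ge c\min\{1,\,2^{p/20}n^{-1/2}\}.$$

Take $\sigma_\pm^2=s_0\pm2n^{-1/2}$. Under either value, $S\in[0.9n,2n]$ except with probability $Ce^{-cn}$. On $\mathcal G'$,
$$\frac{S^*}{\nu\sigma_-^2}\ge1+0.9\,n^{-1/2},\qquad\frac{S^*}{\nu\sigma_+^2}\le1-0.9\,n^{-1/2}.$$
Lemma 1 and the central limit theorem for $\chi^2_\nu$ therefore give $d_{\rm TV}(\pi_{\sigma_+},\pi_{\sigma_-})\ge c$ on $\mathcal G'$.

On the same set, the log ratio of the density of $Z$ under $\sigma_\pm$ to its density under $\sigma=1$ is
$$\tfrac p2(1-\sigma_\pm^{-2}-\log\sigma_\pm^2)+\tfrac12(\|Z-\mu\|^2-p)(1-\sigma_\pm^{-2})=O(p\Delta^2+\sqrt p\,\Delta)=O(1).$$
The two laws of $Y^\perp$ have bounded Kullback–Leibler divergence, so their overlap is at least $c$. Hence the right side of (A.13) is at least $cP_{\sigma=1}(\mathcal G')$, which proves (b).

The last assertion of the proposition follows from $(\log10)/5<1/2<(15\log2)/20$. $\square$

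*Proof of Proposition 2.* Use Lemma A.4. Here $P(\mathcal G)\to1$ and $2^{-m}\sqrt n\to0$, so $S^*=\nu+o(\sqrt n)$ uniformly on $\mathcal G$. Let $\Phi$ be the standard normal distribution function. For $\sigma^2=1+x(2/\nu)^{1/2}$, uniformly over bounded $x$ and $Z\in\mathcal G$,
$$\pi_\sigma(\{\lambda_{q+1}\})=\Phi(-x)+o(1),\qquad\pi_\sigma(\{\lambda_q\})=\Phi(x)+o(1).\tag{A.14}$$
Taking $x=0$ proves (a). Under the conditions of (b), $(\nu/2)^{1/2}(\hat\sigma^2-1)$ is asymptotically standard normal, so (b) also follows from (A.14).

For (c), take $\sigma_\pm^2=1\pm x(2/\nu)^{1/2}$ with $\Phi(x)=3/4$. By (A.14), the distance between the two targets tends to $1/2$ on $\mathcal G$. Since $p=o(n)$, both laws of $Z$ approach its law under $\sigma=1$ in total variation. The likelihood ratio for $Y^\perp$ is monotone in $\|Y^\perp\|^2$, so the central limit theorem shows that its overlap tends to $2\Phi(-x)=1/2$. The right side of (A.13) is thus at least $1/4-o(1)$, and one of the two risks is at least $1/8-o(1)$. $\square$
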